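\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\inner}[1]{\langle#1\rangle}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\code}{\mathrm{code}}

\title{Strong Lottery Tickets in Networks Far Narrower Than Their Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Malach et al.\ (2020) proved that a ReLU network can be approximated by pruning a polynomially wider random network, and later work reduced the overhead to a logarithmic factor. We show that a deeper random network may instead be exponentially \emph{narrower} than its target. For targets of input dimension $d$, width $n$ and depth $l$, width $\max\{2d,O(\log(nl/\epsilon))\}$ suffices for uniform error $\epsilon$, and the term $2d$ cannot be lowered by even one neuron. At every width from this threshold up to about $n/\log^2(nl/\epsilon)$, a total of $O(n^2l\log(nl/\epsilon))$ random weights suffices for approximation in mean square under any input distribution. This is optimal for polynomially small $\epsilon$. Uniform approximation costs at most a further factor $d$, which we reduce to $d^\gamma$, for any $\gamma>0$, at intermediate widths.
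\end{abstract}

\section{Introduction}

A \emph{strong lottery ticket} is a subnetwork of a randomly initialized network that performs well with its initial weights. The notion grew out of the lottery ticket hypothesis of Frankle and Carbin \cite{frankle} and the experiments of Ramanujan et al.\ \cite{ramanujan}. Malach, Yehudai, Shalev-Shwartz and Shamir \cite{malach} proved that such tickets exist: a norm-bounded ReLU network of width $n$ and depth $l$ on $\reals^d$ is approximated to error $\epsilon$ by a subnetwork of a random network of depth $2l$ and width $\mathrm{poly}(d,n,l,1/\epsilon)$.

Subsequent work has asked how much wider than the target the random network must be. For $d\le n$, Pensia et al.\ \cite{pensia} obtained width $O(n\log(nl/\epsilon))$, with $O(n^2l\log(nl/\epsilon))$ weights in total. These constructions represent each neuron of a target layer by at least one neuron of its own, so they cannot go below width $n$.

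In this paper we go below that barrier. First, we show that width $\max\{2d,O(\log(nl/\epsilon))\}$ and polynomial depth suffice, with the initialization and the uniform error criterion of \cite{malach}. Second, we bound the depth at every width $k$ between this threshold and $n$. Unless $k$ is within a squared logarithm of $n$, depth $O((n/k)^2\,l\log(nl/\epsilon))$ suffices in mean square, and $d$ times this depth suffices uniformly. Third, we prove that width $2d$ is necessary, and that the mean-square depth bound is tight for polynomially small error.

In fixed dimension, the width bound therefore drops from $n\log(nl/\epsilon)$ to $\log(nl/\epsilon)$, while the total number of weights keeps the same order as in \cite{pensia}. The price is depth, and our lower bound shows that this price must be paid. We make no new claim about random networks of depth exactly $2l$.

\subsection{Related Work}

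\paragraph{Strong Lottery Tickets}
Orseau et al.\ \cite{orseau} and Pensia et al.\ \cite{pensia} made the dependence on $\epsilon$ logarithmic. The latter introduced Lueker's theorem on random subset sums \cite{lueker} to the subject, and proved a lower bound by counting masks. We use both ideas. Burkholz \cite{burkholz} reduced the depth to $l+1$, and Kumar and Natale \cite{kumar} recently unified the continuous and quantized settings. In both works the random network is wider than the target by a logarithmic factor. Closest to ours is the work of Burkholz et al.\ \cite{universal}, who save width by spreading each subset sum over many layers and carrying partial results along paths of controlled weight. We borrow this technique. Their tickets still contain a neuron for each neuron of a target layer, side by side.

\paragraph{Narrow Networks with Chosen Weights}
Vardi, Yehudai and Shamir \cite{vardi} showed that, when the weights can be chosen freely, a wide ReLU network can be approximated on most inputs by a network of width $O(d)$. They store a whole layer in the digits of one number and recover it by bit extraction, a method going back to \cite{bartlett}. Our way of storing a layer comes from their work. It does not combine cheaply with existing pruning theorems, because a weight acting on such a number needs at least $n$ correct bits. The logarithmic factor of \cite{pensia} then brings the width back to $n$. Even with extra depth, paying $n$ bits for each multiplication of the target would take $n^3l$ random weights. Most of our construction is designed to avoid this loss.

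\paragraph{Other Tools}
We use Kronecker substitution, the classical device of performing many short multiplications within one long one. We also use iterated tent maps \cite{telgarsky} and Coppersmith's rectangular matrix multiplication \cite{coppersmith}. Combining shifted grids to make a digit-based approximation uniform is a known idea, see e.g.\ \cite{lu}. Our width lower bound is a quantitative form of the fact that an injective ReLU layer needs $2d$ neurons \cite{puthawala}. Our size lower bound uses the ability of a network to interpolate about $n^2l$ values, as in \cite{daubechies}.

\subsection{Notations}
Let $\X$ be the Euclidean unit ball of $\reals^d$, and let $\sigma(z)=\max\{z,0\}$, applied coordinatewise. We write $\norm{\cdot}$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\one$ for the all-ones vector. Logarithms are in base $2$. The letters $c,C$ and the $O(\cdot)$ notation stand for positive absolute constants, unless a subscript indicates a dependence.

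\section{Approximating Wide Networks by Pruning Narrow Ones}\label{sec:main}

We work in the model of \cite{malach}. A network of width $k$ and depth $L$ is a function
\[
G(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x)),
\]
where $W_1\in\reals^{k\times d}$, $W_L\in\reals^{1\times k}$, and the other matrices are $k\times k$. There are no biases. The network is \textbf{random} if its weights are independent and uniform on $[-1,1]$. A \textbf{subnetwork} $\widetilde G$ is obtained by setting some weights to zero. Nothing else is changed or rescaled.

Our targets form the class $\F(d,n,l)$ of networks of width $n$ and depth $l\ge2$ whose matrices have spectral norm at most $1$. Given $\epsilon,\delta\in(0,1)$ and a width $k$, put
\[
b=\left\lceil\log\frac{nl}{\epsilon\delta}\right\rceil,
\qquad
L^*=l\,b\,\frac nk\left(\frac nk+b^2\right).
\]

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $G$ be a random network of width $k$ and depth $L$, where
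\begin{equation}\label{eq:width}
\max\left\{2d,\ C\log\frac{nL}{\epsilon\delta}\right\}\le k\le n .
\end{equation}
If $L\ge CdL^*$, then with probability at least $1-\delta$, for every $F\in\F(d,n,l)$ there is a subnetwork $\widetilde G$ of $G$ with
\[
\sup_{x\in\X}|\widetilde G(x)-F(x)|\le\epsilon .
\]
\end{theorem}

\begin{remark}
One draw of $G$ serves all targets, and the entrywise bound on the target weights assumed in \cite{malach} is not needed. The condition $k\le n$ can always be met by padding the target with zero neurons.
\end{remark}

For $L=\lceil CdL^*\rceil$ we have $\log L=O(b)$, so width $\max\{2d,O(b)\}$ is allowed. The network has at most $k^2L$ weights, and
\[
k^2L^*=n^2l\,b\left(1+\frac{kb^2}{n}\right).
\]
Hence $O(dn^2lb)$ weights suffice at every admissible width $k\le n/b^2$.

We outline the argument here and give the details in Appendix~\ref{app:main}. The starting point is that a layer of $G$ has $k^2$ mask bits, and a constant fraction of them can be converted into precision. To apply an $a\times a$ matrix, we make about $k/a$ copies of each input and keep about $k/a$ partial sums for each output. Every layer then contributes about $(k/a)^2$ random numbers to the subset sum for each entry. Precision $2^{-p}$ costs $O(b+pa^2/k^2)$ layers.

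Next we round the target to an integer network whose values have $B=O(b)$ bits. We cut a layer into $m\approx n/g$ blocks $v^1,\dots,v^m$ of length $g=\Theta(k)$. Up to an offset, we store it in $g$ neurons as $\sum_i2^{-iB}v^i$. All weights acting on this code need $p=O(mB)$ correct bits. However, if $v=Wa$ and $W$ has blocks $W^{ij}$, then
\begin{equation}\label{eq:kronecker}
\sum_{i=1}^m2^{-iB}v^i=\sum_{j=1}^m M^ja^j,
\qquad\text{where}\quad M^j=\sum_{i=1}^m2^{-iB}W^{ij}.
\end{equation}
Each entry of $M^j$ contains $m$ weights of the target, so its precision is not wasted. The new code is obtained in a single pass over the old one, using $m$ matrix products of $O(mB)$ layers each. Extracting the blocks $a^j$ takes about $B$ times as many operations, at the same precision. These operations are sparse, and by running them in small batches we make each of them about $B$ times cheaper than a dense product.

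Two difficulties remain. A continuous function cannot round every input correctly. We therefore repeat the computation on $d+1$ shifted grids and take a penalized maximum, which discards the unreliable runs. Finally, at width $2d$ the numbers $\sigma(\pm x_i)$ fill the first layer entirely. We make room by storing each pair of coordinates in three neurons instead of four.

\subsection{Reducing the Dependence on the Dimension}\label{sec:dim}

The factor $d$ in Theorem~\ref{thm:main} comes only from the repetitions. If the error is averaged over inputs, as it is when one compares losses on a data distribution, a single run is enough.

\begin{theorem}\label{thm:mean}
Assume \eqref{eq:width} and $L\ge CL^*$. With probability at least $1-\delta$, for every $F\in\F(d,n,l)$ and every distribution $\mu$ on $\X$ there is a subnetwork $\widetilde G$ of $G$ with
\[
\E_{x\sim\mu}\big[(\widetilde G(x)-F(x))^2\big]\le\epsilon^2 .
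\]
\end{theorem}

For uniform approximation, observe that all $d+1$ runs multiply by the same matrices $M^j$. If there is room to run them side by side, fast rectangular matrix multiplication lets them share most of the cost.

\begin{theorem}\label{thm:fast}
For every $\gamma>0$ there is $C_\gamma$ with the following property. If \eqref{eq:width} holds and
\[
(2d)^{C_\gamma}\,b\le k\le\frac{n}{(2d)^{C_\gamma}\,b^2},
\]
then the conclusion of Theorem~\ref{thm:main} holds whenever $L\ge C_\gamma d^{\gamma}L^*$.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:dim}.

\section{Lower Bounds on Width and Size}\label{sec:lower}

We now ask whether the random network could be narrower or smaller still. The term $2d$ in \eqref{eq:width} is exact, even if the weights may be chosen freely.

\begin{theorem}\label{thm:lowwidth}
If $n\ge Cd^7$ and $l\ge2$, there is $F\in\F(d,n,l)$ such that every network $H$ of width less than $2d$, with any depth and any weights, satisfies $\sup_{x\in\X}|H(x)-F(x)|\ge cd^{-7/2}$.
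\end{theorem}

So if $n\ge Cd^7$, $\epsilon<cd^{-7/2}$ and $d\ge Cb$, the least width at which all of $\F(d,n,l)$ can be approximated is exactly $2d$. It is the same for pruned random networks as for trained ones. The next result bounds the number of weights.

\begin{theorem}\label{thm:lowsize}
Let $d,l\ge3$, $n\ge11$ and $\epsilon\le(nl)^{-20}$. There is a distribution $\mu$ on $\X$ with the following property. If every $F\in\F(d,n,l)$ is within $\epsilon$ in $L^2(\mu)$ of some subnetwork of a network $G$, then $G$ has at least $c\,n^2l\log(1/\epsilon)$ weights.
\end{theorem}

In this range, with $\delta\ge\epsilon$, we have $b=\Theta(\log(1/\epsilon))$. At every width $\max\{2d,Cb\}\le k\le n/b^2$, the least depth for which the conclusion of Theorem~\ref{thm:mean} holds is therefore
\[
\Theta\!\left(\frac{n^2\,l}{k^2}\log\frac1\epsilon\right).
\]
The same is true of Theorem~\ref{thm:main} when $d$ is fixed, and Theorem~\ref{thm:fast} is tight up to a factor $O_\gamma(d^\gamma)$. The lower bounds are proved in Appendix~\ref{app:lower}.

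\section{Discussion/Future Work}

Once a random network is wide enough to receive its input and to contain paths through all its layers, the width of the target is no obstacle to pruning. Over a large range of shapes, what matters is the number of weights.

Several questions remain open. We do not know whether uniform approximation really needs more weights than mean-square approximation when $d$ grows. Our size bound also loses up to a factor $b^2$ as $k$ approaches $n$. We bound the number of retained weights only by the size of $G$, whereas \cite{malach} retain $O(dn+n^2l)$ weights of a much larger network. Lastly, our results concern existence. The masks solve subset sum problems with about $nb/k$ bits of precision, and we have no polynomial-time method for finding tickets in narrow networks of optimal size.

\appendix

\section{Proofs of Section \ref{sec:main}}\label{app:main}

By \eqref{eq:width} and $L\ge l$, we have $d\le n$ and $k\ge b$, and we may assume that $k$ exceeds any given absolute constant. Throughout we use
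\[
q=2b+17,\qquad Q=2^q\ge2^{17}(nl/\epsilon)^2,\qquad B=2q+4 .
\]
We first show that pruning can execute a simple kind of program, and then write a program that evaluates the target.

We begin by storing the input in fewer than $2d$ neurons. Group the coordinates of $x$ into pairs, adding a zero coordinate if $d$ is odd. The \emph{input registers} of a pair $(x_i,x_j)$ are
\begin{equation}\label{eq:input}
y_1=c_1\sigma(x_i)+c_2\sigma(-x_j),\quad
y_2=c_3\sigma(x_j)+c_4\sigma(-x_i),\quad
y_3=c_5\sigma(-x_i)+c_6\sigma(-x_j),
\end{equation}
where $c_1,\dots,c_6\in[1/4,1]$ may depend on the pair and on $G$. In all there are $3\lceil d/2\rceil\le3k/4+2$ input registers.

\begin{lemma}\label{lem:input}
With probability at least $1-e^{-ck}$, the first two layers of $G$ can be pruned so that the second hidden layer contains the input registers. Each $\sigma(\pm x_i)$ equals $\sigma$ of a linear combination of two input registers, with coefficients of absolute value at most $16$.
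\end{lemma}

\begin{proof}
Consider a bipartite graph with $v$ right vertices and at most $v$ left vertices, whose edges appear independently with probability at least $1/16$. For large $v$, it has a matching covering the left side except with probability $e^{-cv}$. Indeed, pad the left side to size $v$. By Hall's theorem, failure gives nonempty sets on the two sides, of total size $v+1$, with no edge between them. Summing over the size $t$ of the smaller set bounds the probability by $\sum_{t\ge1}2v^{2t}e^{-tv/32}$.

Split the first hidden layer into two parts of size at least $\lfloor k/2\rfloor\ge d$. Match the inputs into one part by weights in $[1/2,1]$, and into the other by weights in $[-1,-1/2]$. Split the second hidden layer into three parts of size at least $\lfloor k/3\rfloor\ge\lceil d/2\rceil$, one for each expression in \eqref{eq:input}. A neuron suits a pair if the (at most two) edges required by its expression have weights in $[1/2,1]$. Within each part these events are independent and have probability at least $1/16$. Three more matchings therefore give \eqref{eq:input}.

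For the last claim, note that $y_1-(c_2/c_6)y_3=c_1\sigma(x_i)-(c_2c_5/c_6)\sigma(-x_i)$. At most one of $\sigma(\pm x_i)$ is nonzero, so the positive and negative parts of this expression are multiples of $\sigma(x_i)$ and $\sigma(-x_i)$. Dividing by these multiples gives the claim. The case of $x_j$ is symmetric.
\end{proof}

\begin{definition}
A \textbf{register} is a nonnegative function of $x$. A \textbf{gate} creates a register $\sigma(\sum_jM_jz_j)$ from existing registers $z_j$, its sources, using coefficients $|M_j|\le2^{2B}$. A \textbf{step of size $a$}, where $a\le k/1000$, applies at most $a$ gates in parallel, with at most $a$ sources altogether.

A \textbf{program} starts from the input registers, performs a sequence of steps, and ends with two registers $z_+,z_-$. It discards registers as it goes, so that at most $0.8k$ exist at any time. Its \textbf{pattern} is its description without the values of the coefficients. A \textbf{$p$-perturbation} of a program changes each coefficient by at most $2^{-p}$.
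\end{definition}

Coefficients will be realized as subset sums. The following is Lueker's theorem with a routine extension.

\begin{lemma}\label{lem:lueker}
Let $\xi\in(0,1)$ and $J\ge C\log(2/\xi)$. Let $X_1,\dots,X_J$ be independent, and suppose that the absolutely continuous part of each law has density at least $1/128$ on $[-1,1]$. With probability at least $1-\xi$, every point of $[-1/2,1/2]$ is within $\xi$ of a subset sum of the $X_i$.
\end{lemma}

\begin{proof}
For variables uniform on $[-1,1]$, this is \cite[Corollary 2.5]{lueker}, in the form stated in \cite{pensia}. In general, each law is a mixture that gives weight $1/64$ to the uniform law. Except with probability $e^{-cJ}\le\xi/2$, at least $J/128$ variables are drawn from that component. Apply the uniform case to these variables, with $\xi/2$ in place of $\xi$.
\end{proof}

The next lemma contains all the remaining probabilistic work.

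\begin{lemma}\label{lem:simulate}
Fix $p\ge B$ and a pattern with $S\ge1$ steps, of sizes $a_1,\dots,a_S$. Suppose that
\[
L\ge C\sum_{i=1}^S\left(B+\frac{p\,a_i^2}{k^2}\right).
\]
With probability at least $1-Le^{-ck}-Sk^22^{-p}$, there are constants for \eqref{eq:input} and numbers $c_+,c_-\in[2^{-14},2^7]$ with the following property. For every choice of coefficients, some subnetwork of $G$ computes $c_+z_+-c_-z_-$, where $z_\pm$ are the outputs of a $p$-perturbation of the program. Each perturbed coefficient depends only on $G$, its place in the pattern, and its intended value.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:input}. We reveal further weights one group at a time, and keep a set of edges that does not depend on the coefficients. Edges that are never said to be kept are pruned.

A neuron of hidden layer $t$ holds the register $z$ with \emph{scale} $\alpha>0$ if its output is $4^{-t}\alpha z$. The register has \emph{level} $e$ if $\alpha\in[2^e,2^{e+1}]$. A neuron is \emph{free} if it has not yet been taken. Counting temporary registers, we will never take more than $0.9k$ neurons of a layer. We use two operations.

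\emph{Moving.} Choose $\theta\in[1/16,1/2]$. Reveal the edges from a register's neuron to the free neurons of the next layer, and keep one whose weight is in $[\theta,2\theta]$. Each of at least $k/10$ candidates qualifies with probability at least $1/32$. Except with probability $e^{-ck}$, at least $k/1000$ qualify, so we can also make up to $k/1000$ copies. A move leaves the register exactly unchanged and multiplies its scale by a number in $[4\theta,8\theta]$. With $\theta=2^{e'}/(4\alpha)$, it passes from level $e$ to any level $e'\in\{e-1,e,e+1\}$. Unless stated otherwise, every existing register is moved in every layer and keeps its level.

\emph{Merging.} Suppose that, in layer $t$, at most $k/1000$ registers are marked $+$ and at most $k/1000$ are marked $-$. Take a neuron of layer $t+2$, and reveal the edges into it from the free neurons of layer $t+1$. Except with probability $e^{-ck}$, at least $k/160$ of these weights lie in $[1/4,1/2]$, and at least $k/160$ lie in $[-1/2,-1/4]$. Move each marked register to a neuron in the group of its own sign, and keep the onward edge. Each such move has at least $k/200$ candidates, so it fails with probability at most $e^{-ck}$.

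No weight is revealed twice, and there are $O(kL)$ operations. After decreasing $c$, they all succeed, together with Lemma~\ref{lem:input}, with probability at least $1-Le^{-ck}$.

\emph{One step.} Four moves bring the input registers to level $0$, and all registers will have level $0$ between steps. For a step of size $a$, put $r=\lfloor k/(1000a)\rfloor$ and $E=2B+1$.
\begin{enumerate}
\item Raise the sources to level $E$, and replace each of them by $r$ copies.
\item For each gate, take $2r$ free neurons as \emph{accumulators}, with value $0$ and level $0$. Mark half of them $+$ and half $-$.
\item For $T$ layers, move the accumulators first and the other registers afterwards. Call an edge from a source copy to the new neuron of an accumulator a \emph{cross edge}. Because of this order, no cross edge is revealed.
\item Merge the accumulators of each gate, moving them at level $0$, and give the resulting register scale $1$. Discard the extra copies and lower the sources to level $0$.
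\end{enumerate}
This takes $O(B)+T$ layers and at most $3ra\le0.003k$ temporary registers.

We will keep a subset of the cross edges of positive weight. Every accumulator is then a nonnegative combination of the sources, so the ReLU does not alter it. Keeping a cross edge of weight $w>0$, from a copy of $z_j$ with scale $\alpha'$ to an accumulator with new scale $\alpha''$, adds $4w(\alpha'/\alpha'')z_j$ to that accumulator. The merge multiplies each accumulator by its sign and by a number in $[1,4]$, sums, and applies $\sigma$. Thus the edge contributes $\pm2^E\kappa w$ to the gate's coefficient of $z_j$, where $\kappa\in[2,32]$ is determined by revealed weights. These contributions add, and different coefficients use disjoint sets of cross edges.

Condition on all the weights revealed in the whole construction. The cross edges remain independent and uniform. Each coefficient has $r^2T$ cross edges into accumulators of each sign. Pair each edge of the first kind with one of the second kind, and select one edge from each pair by an auxiliary fair coin. The selected numbers $\pm\kappa\sigma(w)$ are independent and satisfy the density condition of Lemma~\ref{lem:lueker}. Apply that lemma with $\xi=2^{-p-E}$, which requires
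\[
T=O(1+p/r^2)=O(1+pa^2/k^2).
\]
Except with probability $2^{-p}$, every value in $[-2^{2B},2^{2B}]$ can then be realized within $2^{-p}$. Take a union bound over the at most $Sk^2$ coefficients.

\emph{The output.} Suppose that the steps end in layer $L_0$. For $C$ large we have $L\ge4L_0+2$. Each of $z_\pm$ now appears in a neuron, multiplied by a factor $\phi\in[4^{-L_0},1)$. From here on we use only weights of absolute value in $[1/4,1/2]$.

Making $2^{10}$ copies and merging them with sign $+$ takes three layers and multiplies $\phi$ by a number in $[16,128]$. Three plain moves multiply it by a number in $[1/64,1/8]$. For each of $z_\pm$, use the first option when $\phi<1$ and the second otherwise. After at most $L_0$ repetitions, $\phi$ enters $[1/64,128]$, and it stays there. Finish with at most two plain moves, to match the depth $L$, and a merge of $z_+$ and $z_-$ into the output neuron with opposite signs. This gives $c_\pm\in[2^{-14},2^7]$.
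\end{proof}

Since $B=O(b)$, we say that a step of size $a$ \emph{costs} $O(b+pa^2/k^2)$ layers. A \emph{local operation} consists of at most $k$ parallel gates with at most four sources each. For any $1\le\tau\le k$, it can be split into $O(\tau)$ steps of size $O(k/\tau)$. Its cost is then
\begin{equation}\label{eq:local}
O(\tau b+p/\tau).
\end{equation}

We turn to the target $F$, with matrices $W_1,\dots,W_l$. Let $\overline W_t$ be $QW_t$ with its entries rounded to the nearest integer.

\begin{lemma}\label{lem:integer}
Let $\norm{x}\le1$, and let $a_0\in\ints^d$ satisfy $\norm{a_0-Qx}_\infty\le1$. Define $v_t=\overline W_ta_{t-1}$ and $a_t=\sigma(\lfloor v_t/Q\rfloor)$. Then
\[
|v_l/Q^2-F(x)|\le12nl/Q .
\]
Moreover, if $a'$ is obtained from $a_{t-1}$ by setting some coordinates to zero, then $\norm{\overline W_ta'}_\infty<2^{B-2}$.
\end{lemma}

\begin{proof}
Let $h_0=x$, $h_t=\sigma(W_th_{t-1})$ and $e_t=\norm{a_t/Q-h_t}$. We have $\norm{h_t}\le1$, $e_0\le n/Q$ and $\norm{\overline W_t/Q-W_t}\le n/Q$. Hence
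\[
\norm{v_t/Q^2-W_th_{t-1}}\le(1+n/Q)e_{t-1}+n/Q .
\]
The floor adds at most $\sqrt n/Q$, so $e_t\le(1+n/Q)e_{t-1}+2n/Q$. Both errors are therefore at most $(l+1)(2n/Q)(1+n/Q)^l\le12nl/Q\le1$. In particular $\norm{a_{t-1}}\le2Q$. As $\norm{\overline W_t}<2Q$, we get $\norm{\overline W_ta'}<4Q^2=2^{B-2}$.
\end{proof}

Next we describe how a layer is stored. Fix a positive integer $g\le n$ and a large absolute constant $C_0$, and set
\[
m=\lceil n/g\rceil,\qquad P=mB,\qquad p=C_0P,\qquad \nu=2^{-p/2},\qquad\omega=2^{-B-4}.
\]
Pad vectors and matrices with zeros to dimension $mg$, and cut them into blocks of length $g$. For an integer vector $v=(v^1,\dots,v^m)$ with $\norm{v}_\infty<2^{B-2}$, define
\[
\code(v)=2^{-P-1}\one+\sum_{j=1}^m2^{-jB}\,(v^j+2^{B-1}\one)\ \in\reals^g .
\]
In each coordinate $y$ of the code, the $j$th group of $B$ binary digits spells the corresponding entry of $v^j+2^{B-1}\one$. The fractional part of $2^{jB}y$ lies in $[1/4,3/4]$ for $0\le j\le m$. Since $\dist(2z,\ints)\le2\dist(z,\ints)$, it follows that
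\begin{equation}\label{eq:margin}
\dist(2^ty,\ints)\ge4\omega\qquad(1\le t\le P).
\end{equation}
By \eqref{eq:kronecker}, there are $g\times g$ matrices $M_t^j$, with entries of absolute value at most $1$, such that
\begin{equation}\label{eq:update}
\code(\overline W_ta)=\code(0)+\sum_{j=1}^mM_t^ja^j .
\end{equation}

Digits are recovered as follows. Suppose for now that a register with constant value $1$ is available. To \emph{read a digit} $\beta$ from a register $y$, apply the three gates
\[
z=\sigma\big((1/2-y)/\omega\big),\qquad \beta=\sigma(1-z),\qquad y\leftarrow\sigma(2y-\beta).
\]
Here $\leftarrow$ means that a new register replaces the old one. We say that a gate has \emph{noise} at most $\nu$ if an error of absolute value at most $\nu$ is added to the argument of its $\sigma$. The point of the next lemma is that the error in a digit does not inherit the error in $y$. This is why the precision $p$ need not be multiplied by $l$.

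\begin{lemma}\label{lem:read}
Let $T\le P$, and let $y^*\in(0,1)$ satisfy $\dist(2^ty^*,\ints)\ge4\omega$ for $1\le t\le T$. Suppose that $|y-y^*|\le2^{-3P}$ and that every gate has noise at most $\nu$. Then $T$ successive reads return the first $T$ binary digits of $y^*$, each within $\nu$. For arbitrary $y\ge0$, a read returns $\beta\in[0,1+\nu]$ and replaces $y$ by at most $2y+\nu$.
\end{lemma}

\begin{proof}
The last sentence is immediate. Let $y_t^*$ be the fractional part of $2^ty^*$. For $t<T$ we have $|y_t^*-1/2|\ge2\omega$. Suppose that, after $t$ reads, the register is within $e_t\le\omega/2$ of $y_t^*$. If $y_t^*>1/2$, then $z=0$ and $|\beta-1|\le\nu$. If $y_t^*<1/2$, then $z\ge3/2-\nu$ and $\beta=0$. In both cases $e_{t+1}\le2e_t+2\nu$. By induction,
\[
e_t\le2^t(2^{-3P}+2\nu)\le2^{1-2P}\le\omega/2
\]
throughout.
\end{proof}

We can now write the program. It begins by computing a register $s$, equal to $8$ times the sum of the input registers, in $O(1)$ steps. In any $p$-perturbation,
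\begin{equation}\label{eq:unit}
\norm{x}_1\le s(x)\le17\norm{x}_1 .
\end{equation}
Every constant term in a later gate is implemented as a multiple of $s$. All registers, and $F$, are positively homogeneous and vanish at $x=0$. We may therefore describe and analyze the rest of the program for inputs with $s(x)=1$ exactly. Such inputs satisfy $\norm{x}\le1$.

For a \emph{shift} $u\in\{0,\dots,Q-1\}$ and $i\le d$, define
\[
a_{0,i}=\lfloor Qx_i+u/Q\rfloor,\qquad
\Delta_i=\dist(Qx_i+u/Q,\ints),\qquad
\pi_u=80Q\sum_{i=1}^d\sigma\Big(\frac1{2Q}-\Delta_i\Big).
\]
Call $u$ \emph{clear} at $x$ if all $\Delta_i\ge1/(2Q)$, and \emph{readable} if all $\Delta_i\ge1/(4Q)$. A clear shift has penalty $\pi_u=0$, and an unreadable shift has $\pi_u\ge20$. Each coordinate has $\Delta_i<1/(2Q)$ for at most one shift. Hence
\begin{equation}\label{eq:clear}
\text{at each input, at most $d$ shifts are not clear.}
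\end{equation}

A \emph{run} with shift $u$ has $l$ stages, and stage $t$ is meant to compute $\code(v_t)$. It initializes $g$ registers $Y$ to $\code(0)$ and performs $m$ \emph{rounds}. Round $j$ obtains the block $a_{t-1}^j$ and then performs the \emph{update}
\begin{equation}\label{eq:round}
Y\leftarrow\sigma\big(Y+M_t^j\,a_{t-1}^j\big).
\end{equation}
The block is obtained as follows. Digits are always assembled into an integer as they are read, using the gate $w\leftarrow\sigma(2w+\beta)$.
\begin{itemize}
\item In stage $t\ge2$, read the next $B$ digits from each register of the previous code. The first $B-q$ of them form $\lfloor v/Q\rfloor+2^{B-1-q}$, where $v$ is the corresponding entry of $v_{t-1}^j$. Subtract the offset and apply $\sigma$.
\item In stage $1$, do the following for each coordinate $i\le d$ of the block. Recover $\sigma(\pm x_i)$ by Lemma~\ref{lem:input}, and form $\zeta_i=(x_i+2+u/Q^2)/4\in(0,1)$. Read its first $q+2$ digits. They form $a_{0,i}+2Q$, and the offset is subtracted within \eqref{eq:round}. Also compute $\Delta_i=\dist(2^{q+2}\zeta_i,\ints)$, by starting from $\zeta_i-2\sigma(\zeta_i-1/2)$ and applying the tent map $z\mapsto2z-4\sigma(z-1/4)$ a total of $q+2$ times. Add the block's terms to the penalty, summing along a binary tree.
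\end{itemize}
After stage $l$, read $B$ digits from the first register of the code. Let $f_u$ be the resulting number divided by $Q^2$. Its intended value is $v_l/Q^2+8$.

Given a set $U$ of at most $d+1$ shifts, the program starts with $A=0$ and performs the runs one after another. After run $u$ it sets $A\leftarrow A+\sigma(f_u-\pi_u-A)$, which is $\max\{A,f_u-\pi_u\}$. It ends with $z_+=A/c_+$ and $z_-=8/c_-$.

All coefficients are at most $2^{2B}$ in absolute value. The target, the values of the shifts and the constants of Lemma~\ref{lem:simulate} affect only the coefficients, not the pattern. A run keeps $O(g)$ registers at a time. Each round consists of $O(B)$ local operations and one step of size at most $2g+1$.

\begin{lemma}\label{lem:program}
Let $H=c_+z_+-c_-z_-$ be the output of any $p$-perturbation of this program. For every nonzero $x\in\X$,
\[
|H(x)-F(x)|\le204\sqrt d .
\]
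If $U$ contains a shift that is clear at $x/s(x)$, then $|H(x)-F(x)|\le\epsilon/2$.
\end{lemma}

\begin{proof}
First assume that $s(x)=1$. The implied constants in this proof do not depend on $C_0$.

We claim that every gate has noise at most $\nu$, whether or not its run is readable. Suppose this holds up to some gate. By Lemma~\ref{lem:read}, all digits so far lie in $[0,2]$. Thus all assembled numbers, and all codes under construction, are at most $2^{O(B)}$. So are the penalties and the other auxiliary registers. Each register of a code is read at most $P$ times, so it stays below $2^{O(P)}$. The next gate therefore has noise at most $k\,2^{O(P)}2^{-p}\le\nu$, for $C_0$ large. This proves the claim by induction.

Each $\zeta_i$ is computed within $O(\nu)$. Each $\Delta_i$ is obtained from it by $O(B)$ gates with bounded coefficients. Hence every penalty is computed within $2^{O(B)}\nu$. Also $0\le f_u\le17$ in every run, since $2^B=16Q^2$.

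Now let $u$ be readable. For $t\le q+2$,
\[
\dist(2^t\zeta_i,\ints)\ge2^{-q-2}\Delta_i\ge2^{-B}\ge4\omega .
\]
By Lemma~\ref{lem:read}, the blocks of $a_0$ are obtained within $2^{O(B)}\nu$. Consider any stage $t$ whose blocks have this accuracy. By Lemma~\ref{lem:integer} and \eqref{eq:update}, every exact partial sum in \eqref{eq:round} is itself a code. It is positive, so $\sigma$ leaves it unchanged. As $m,g\le2^B$, the stage computes $\code(v_t)$ within $2^{O(B)}\nu\le2^{-3P}$. By \eqref{eq:margin} and Lemma~\ref{lem:read}, the digits read in the next stage are again correct within $\nu$. The same bounds thus hold in every stage, with the same constants. Lemma~\ref{lem:integer} now gives
\[
|f_u-8-F(x)|\le12nl/Q+2^{O(B)}\nu .
\]

The output is within $2^{O(B)}\nu$ of $\max\{0,\max_{u\in U}(f_u-\pi_u)\}-8$. Since $|F(x)|\le1$, the error is always at most $12$. Unreadable shifts have $f_u-\pi_u<0$, readable shifts have $f_u-\pi_u\le f_u$, and clear shifts have $f_u-\pi_u=f_u>0$. If a clear shift is present, the error is therefore at most $13nl/Q$, for $C_0$ large.

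For general $x\in\X$, multiply these bounds by $s(x)$, which is at most $17\sqrt d$ by \eqref{eq:unit}. Finally, $17\sqrt d\cdot13nl/Q\le\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $U=\{0,\dots,d\}$ and $g=\lfloor ck\rfloor$. Choose $c$ small enough that $2g+1\le k/1000$ and that the $3k/4+O(g)$ registers number at most $0.8k$. Then $m=O(n/k)$ and $p=O(bn/k)$.

Use \eqref{eq:local} with $\tau=b$. A round costs
\[
O\big(b\,(b^2+p/b)+b+p\big)=O(b^3+bn/k).
\]
A run has $lm$ rounds, and its final reading costs no more than a round, so it costs $O(L^*)$. Computing $s$ costs $O(p)$. The whole program costs $O(dL^*)$, and Lemma~\ref{lem:simulate} applies.

The number of steps is $2^{O(b)}$ and $p\ge C_0b$, so $Sk^22^{-p}\le\delta/2$ for $C_0$ large. By \eqref{eq:width}, also $Le^{-ck}\le\delta/2$. The event of Lemma~\ref{lem:simulate} depends only on the pattern, so it serves every $F$. By \eqref{eq:clear}, $U$ contains a clear shift at every input, and Lemma~\ref{lem:program} completes the proof.
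\end{proof}

\section{Proofs of Section \ref{sec:dim}}\label{app:dim}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
Use the same parameters and a single run, at cost $O(L^*)$. Fix $G$ in the event of Lemma~\ref{lem:simulate}. The perturbed function $s$ is then fixed, and does not depend on the target or the shift. Given $\mu$, average \eqref{eq:clear} over the $Q$ shifts. Some shift $u$ fails to be clear at $x/s(x)$ with $\mu$-probability at most $d/Q$. With $U=\{u\}$, Lemma~\ref{lem:program} gives
\[
\E_{x\sim\mu}\big[(H(x)-F(x))^2\big]\le\frac{\epsilon^2}4+\frac{204^2d^2}{Q}\le\epsilon^2 . \qedhere
\]
\end{proof}

For Theorem~\ref{thm:fast} we need bilinear algorithms. An algorithm of \emph{rank} $R$ for multiplying an $h\times h$ matrix $M$ by an $h\times D$ matrix $X$ is an identity, with real coefficients, of the form
\begin{equation}\label{eq:bilinear}
(MX)_{iu}=\sum_{t=1}^R\lambda_{tiu}\Big(\sum_{i',j}\lambda'_{ti'j}M_{i'j}\Big)\Big(\sum_{j,u'}\lambda''_{tju'}X_{ju'}\Big).
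\end{equation}
By bilinearity, it remains valid when the entries of $M$ are square blocks and those of $X$ are vectors. Coppersmith \cite{coppersmith} proved that there is $\alpha>0$ such that rank $O(h^2\log^2h)$ is attainable for $D=\lfloor h^\alpha\rfloor$. We need a version with bounded coefficients.

\begin{lemma}\label{lem:rank}
For every $\gamma>0$ and $D\ge2$, there is an identity \eqref{eq:bilinear} with $h\le D^{O_\gamma(1)}$ and $R=O_\gamma(h^2D^\gamma)$, whose coefficients have absolute value at most $D^{O_\gamma(1)}$.
\end{lemma}

\begin{proof}
By Coppersmith's theorem, we can fix one algorithm, depending only on $\gamma$, with dimensions $h_0$ and $D_0\ge2$ and rank at most $h_0^2D_0^\gamma$. Take its $j$th tensor power, where $j=\lceil\log D/\log D_0\rceil$, and set the surplus columns of $X$ to zero. Then $h=h_0^j$ and $R\le h^2(D_0D)^\gamma$. Each coefficient is a product of $j$ coefficients of the fixed algorithm.
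\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Let $D=d+1$, take $h,R$ from Lemma~\ref{lem:rank}, and put $K=RhD$. Choose $C_\gamma$ so large that $(2d)^{C_\gamma}$ exceeds a large constant times $K^2D^4$, and also exceeds $h^2$ times the absolute value of every coefficient in \eqref{eq:bilinear}.

Perform the runs $u=0,\dots,d$ simultaneously, with $g=h\lfloor ck/(hD)\rfloor=\Theta(k/D)$. Together they keep $O(Dg)$ registers, which fit when $c$ is small. Now $m=\Theta(Dn/k)$ and $p=\Theta(Dbn/k)$. Corresponding local operations of the $D$ runs form a single local operation.

In each round, the updates \eqref{eq:round} multiply one $g\times g$ matrix $M$ by $D$ vectors, the columns of a matrix $X$. Cut $M$ into $h\times h$ blocks and evaluate \eqref{eq:bilinear} one term at a time, storing a signed number $z$ as the pair $\sigma(z),\sigma(-z)$. For each $t$:
\begin{itemize}
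\item forming $\sum\lambda''_{tju'}X_{ju'}$ takes $O(hD)$ local operations;
\item multiplying it by the matrix $\sum\lambda'_{ti'j}M_{i'j}$, which does not depend on $x$, is one step of size $2g/h$;
\item adding multiples of the result to the blocks of $MX$ takes $O(hD)$ local operations.
\end{itemize}
A last local operation adds $MX$ to the codes.

We check that Lemma~\ref{lem:program} remains valid. The new coefficients, and the numbers $R,h,D,g$, are at most $n\le2^B$. The entries of $X$ are at most $2^{O(B)}$ even in unreadable runs. Since the calculation is a composition of three linear maps, its intermediate values are at most $2^{O(B)}$, and it returns $MX$ within $2^{O(B)}\nu$. No digits are read during this calculation, and \eqref{eq:bilinear} holds for all real $X$. An unreadable run can therefore affect the other columns only through this error term. These are the only properties of the update used in Lemma~\ref{lem:program}.

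A round now consists of $O(bK)$ local operations and $R$ steps of size $O(k/(hD))$. Apply \eqref{eq:local} with $\tau=bKD^2$, which is at most $k$ by the lower bound on $k$. The round costs
\[
O\left(b^3K^2D^2+\frac p{D^2}+Rb+\frac{Rp}{h^2D^2}\right)=O_\gamma\left(\frac{D^\gamma p}{D^2}\right),
\]
because the upper bound on $k$ gives $p\ge b^3K^2D^4$. The $lm$ rounds cost $O_\gamma(D^\gamma\,lb\,n^2/k^2)$ in total. Computing $s$ costs $O(p)=O(L^*)$, and the final reading and maximum cost no more than a round. The number of steps is still $2^{O(b)}$, so we conclude as in the proof of Theorem~\ref{thm:main}.
\end{proof}

\section{Proofs of Section \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lowwidth}]
Let $w_1,\dots,w_n$ be independent uniform unit vectors, and let $F(x)=\frac1n\sum_j\sigma(\inner{w_j,x})$. Using the rows $w_j/\sqrt n$, the output weights $1/\sqrt n$ and identity layers in between, we see that $F\in\F(d,n,l)$.

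We have $\E F(x)=\kappa\norm{x}$, where $\kappa=\frac12\E|Z|$ and $Z$ is one coordinate of $w_1$. Since $\E Z^2=1/d$ and $\E Z^4\le3/d^2$, H\"older's inequality gives $\kappa\ge1/(4\sqrt d)$. Symmetrization and the contraction inequality bound the expectation of $\sup_{x\in\X}|F(x)-\kappa\norm{x}|$ by $4/\sqrt n$. Fix vectors $w_j$ for which this supremum is at most $4/\sqrt n$.

Let $H$ have width less than $2d$, and normalize the nonzero rows of its first matrix to unit length. A standard Gaussian vector has inner product less than $1/(4d)$ in absolute value with one of these rows with probability at most $1/2$. Its norm exceeds $2\sqrt d$ with probability at most $1/4$. So there is a unit vector $x$ whose inner product with every such row has absolute value at least $\eta=1/(8d^{3/2})$.

Replacing $x$ by $-x$ if necessary, at most $d-1$ of these inner products are positive. Choose a unit vector $v$ orthogonal to the corresponding rows, with $\inner{v,x}\ge0$. The points $x/2$ and $(x+\eta v)/2$ lie in $\X$ and produce the same first hidden layer, so $H$ takes the same value at both. Their norms differ by at least $(\sqrt{1+\eta^2}-1)/2\ge\eta^2/6$. Hence the values of $F$ differ by at least
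\[
\frac{\eta^2}{24\sqrt d}-\frac8{\sqrt n}\ge\frac{\eta^2}{48\sqrt d},
\]
provided $n\ge Cd^7$. At one of the two points, $H$ errs by at least half this amount.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lowsize}]
Put $N=\lfloor(n-8)/3\rfloor\ge n/13$ and $T=l-2\ge l/3$. Let $\mu$ be uniform on the points
\[
x_{ij}=\frac1{nl}(1,i,j,0,\dots,0)\in\X,\qquad 1\le i\le N,\quad 1\le j\le NT .
\]
Given a table $A\in[0,1]^{N\times NT}$, we first build a network that maps $(1,i,j,0,\dots,0)$ to $A_{ij}$. Every hidden layer carries the three coordinates and a running sum. For $t\le T$, hidden layer $t$ also contains the ramps $\sigma(i-e)$ for $0\le e\le N+1$, and $\sigma(j-e)$ for $(t-1)N\le e\le tN+1$. On integers, the indicator of $i=e$ is
\[
[i=e]=\sigma(i-e+1)-2\sigma(i-e)+\sigma(i-e-1),
\]
and likewise for $j$. So hidden layer $t+1$ can contain the $N$ lookup units
\[
\sigma\Big(\sum_{e=1}^NA_{ee'}[i=e]+[j=e']-1\Big)=A_{ij}\,[j=e'],\qquad (t-1)N<e'\le tN .
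\]
The following layer adds them to the running sum, and the output is the final sum. The depth is $T+2=l$ and the width is at most $3N+8\le n$.

Let $\theta=(nl)^{-2}$. Scale the ramps by $\theta$, the lookup units by $\theta^2$, and the running sum by $\theta^3$. Each matrix is then a partial identity plus a matrix with at most $n^2$ nonzero entries, each of absolute value at most $\theta nl$. Its norm is at most $1+1/l$. Dividing every matrix by $1+1/l$ gives $F_A\in\F(d,n,l)$ with $F_A(x_{ij})=\kappa A_{ij}$, where $\kappa\ge(nl)^{-8}$ does not depend on $A$.

Restrict the entries of $A$ to multiples of $\sqrt\epsilon$. This leaves at least $\epsilon^{-N^2T/2}$ tables. The targets of two different tables differ by at least $\kappa\sqrt\epsilon$ at one of the at most $(nl)^2$ points. Their distance in $L^2(\mu)$ is therefore at least $(nl)^{-9}\sqrt\epsilon>2\epsilon$, and they need different subnetworks. A network with $M$ weights has at most $2^M$ subnetworks, so $M\ge\frac12N^2T\log(1/\epsilon)$.
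\end{proof}

\end{document}
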